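\documentclass[a4paper,11pt]{article}
\usepackage{amsthm,amsmath,amsfonts}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem*{corollary*}{Corollary}

\newcommand*{\transp}{\mathsf{T}}
\newcommand*{\B}{\mathcal{B}}
\newcommand*{\NN}{\mathbb{N}}
\newcommand*{\Q}{\mathbb{Q}}
\newcommand*{\C}{\mathbb{C}}
\newcommand*{\Sym}[1]{\mathrm{Sym}^{n}(#1)}
\newcommand*{\inner}[2]{\langle #1,#2\rangle}

\title{Stable sets and copositive matrices in algebras associated with block codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a fixed matrix $\ast$-algebra $\B$, the algebra $\Sym{\B}$ can be block diagonalized in time polynomial in $n$, and this makes semidefinite bounds for codes tractable. We ask whether the symmetry also helps with the problems that these bounds relax, and show that it does not. The stable set problem for graphs in the Terwilliger algebra of the binary Hamming cube is NEXP-complete. For every $q\geq 2$, testing copositivity in the Bose--Mesner algebra of the $q$-ary Hamming scheme is coNEXP-complete. As a consequence, and without any unproved hypothesis, some valid linear inequalities for distance distributions have no proof shorter than $2^{n^c}$, where $c>0$ is a constant.
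\end{abstract}

\section{Introduction}
A real symmetric matrix $A$ is \emph{copositive} if $x^\transp Ax\geq 0$ for all nonnegative vectors $x$. By a theorem of Motzkin and Straus \cite{MS}, the stability number of a graph with adjacency matrix $A$ equals
\begin{equation}
\min\{\lambda\mid \lambda(I+A)-J\text{ is copositive}\},
\end{equation}
where $J$ is the all-one matrix. Asking instead for a sum of a positive semidefinite and a nonnegative matrix gives a semidefinite upper bound, see \cite{dKP}. For the graph whose stable sets are the codes of given length and minimum distance, this is Delsarte's bound \cite{Delsarte,Schrijver79}.

For codes of length $n$ the matrices have order exponential in $n$. However, they lie in an algebra $\Sym{\B}$, the $S_n$-invariant part of $\B^{\otimes n}$ for a fixed matrix $\ast$-algebra $\B$, and so they are described by polynomially many coefficients. The same algebras underlie the stronger bounds in \cite{Schrijver05,GST,Laurent,GMS}, see \cite{Polak} for an overview. Gijswijt \cite{Gijswijt} showed that they can be block diagonalized in polynomial time. The symmetry therefore removes a full exponential from the cost of the relaxations.

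In this paper we ask what it does for the problems being relaxed. Writing out the matrices puts the stable set problem in NEXP (nondeterministic exponential time) and copositivity in coNEXP. One might hope for a polynomial-size description of optimal solutions, or of certificates of optimality. We prove that both trivial upper bounds are exact, already for the algebras most used in coding theory.
\begin{itemize}
\item Deciding whether a graph with adjacency matrix in $\Sym{\C^{2\times 2}}$ has a stable set of given size is NEXP-complete (Theorem \ref{stable}).
\item Fix $q\geq 2$. Given rational numbers $y_0,\ldots,y_n$, deciding whether the matrix $(y_{d(a,b)})$, indexed by the $q$-ary words of length $n$, is copositive is coNEXP-complete (Theorem \ref{copositive}). Here $d$ is the Hamming distance.
\end{itemize}
In the second statement the algebra is commutative, and positive semidefiniteness amounts to $n+1$ linear inequalities. The statement extends to every $\B$ of order at least two that contains $I$ and $J$.

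For explicitly given matrices, copositivity is coNP-complete \cite{MK}. The stable set problem remains NP-hard for circulant graphs and other explicitly given Cayley graphs \cite{CGV,GR}. Symmetry reduction for hierarchies that approximate the copositive cone was developed in \cite{DV}. Closest to our results are the NEXP-completeness theorems for graphs given by circuits \cite{PY}, for translation invariant tilings \cite{GI}, and for colouring infinite graphs that are invariant under permuting an infinite alphabet \cite{KKOT}. In those settings the description can refer to individual coordinates or directions. Ours cannot, and in the Bose--Mesner algebra it cannot even refer to the weight of a word. The work consists in forcing every good solution to supply its own coordinate system. We know of no earlier hardness result for copositivity in this algebra.

Section \ref{sec:terw} treats stable sets and Section \ref{sec:general} treats copositivity. In Section \ref{sec:examples} we draw the consequences for bounds on codes.

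\section{Preliminaries}
\subsection{Notation}
Let $\NN:=\{0,1,\ldots\}$ and $[k]:=\{1,\ldots,k\}$. For sets of numbers, sums and multiples are taken elementwise. Binary words are identified with sets of positions, so that $d(a,b)=|a|+|b|-2|a\cap b|$.

The \emph{Terwilliger algebra} $\Sym{\C^{2\times2}}$ consists of the matrices, indexed by the subsets of $[n]$, whose $(a,b)$-entry depends only on $|a|$, $|b|$ and $|a\cap b|$. The \emph{Bose--Mesner algebra} of the $q$-ary Hamming scheme is $\Sym{\B}$ with $\B$ spanned by $I,J\in\C^{q\times q}$. It has the basis $A_0,\ldots,A_n$, where $A_i$ is the $0$--$1$ matrix of the pairs at distance $i$ in $[q]^n$. As input to an algorithm, a matrix is given by the list of all its coefficients, written in binary. In particular, the input has length at least $n$.

\subsection{Tools}
Our reductions start from the following problem.
\begin{theorem}[\cite{PY}]\label{succinct}
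It is NEXP-complete to decide, given a Boolean circuit computing the adjacency relation of a graph on $\{0,1\}^k$, whether the graph is $3$-colourable.
\end{theorem}

We use the Erd\H{o}s--Ko--Rado theorem, in the form due to Wilson, and the Ray-Chaudhuri--Wilson inequality.
\begin{theorem}[\cite{Wilson,RW}]\label{sets}
Let $\mathcal F$ be a family of $k$-subsets of $[n]$.
\begin{itemize}
\item[(i)] If any two members share at least $t$ elements and $n\geq (t+1)(k-t+1)$, then $|\mathcal F|\leq\binom{n-t}{k-t}$.
\item[(ii)] If the intersections of distinct members have $s$ different sizes, then $|\mathcal F|\leq \binom ns$.
\end{itemize}
\end{theorem}

For a function $T:\{0,\ldots,n\}\to\Q\cup\{\infty\}$ and a probability distribution $\mu$ on $[q]^n$, write
\begin{equation}
T[\mu]:=\sum_{a,b}\mu(a)\mu(b)T(d(a,b)),
\end{equation}
where $0\cdot\infty=0$. If $T$ is finite, then $\sum_i T(i)A_i$ is copositive if and only if $T[\mu]\geq 0$ for all $\mu$. Infinite values can be removed by the shifting argument of \cite{MS}.

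\begin{lemma}\label{infinite}
If $T(0)$ is finite, then replacing every value $\infty$ by $T(0)+1$ does not change $\min_\mu T[\mu]$.
\end{lemma}
\begin{proof}
Let $\mu$ be a minimizer for the new function $T'\leq T$. Suppose that its support contains $a,b$ with $T(d(a,b))=\infty$. As mass is moved between $a$ and $b$, the value $T'[\mu]$ varies strictly concavely, which contradicts minimality. Hence $T[\mu]=T'[\mu]$.
\end{proof}

\section{The algebra $\Sym{\C^{2\times 2}}$}\label{sec:terw}
We first prove hardness for a problem in which the positions have names, and then remove the names.

\subsection{Constrained codes}
An instance of the \emph{constrained code problem} consists of positive integers $m$ (in unary), $w$ and $K$, a set $L\subseteq[m]$, and \emph{constraints} $(F_i,S_i)$ for $i\in[s]$, where $F_i\subseteq [m]$ and $S_i\subseteq\{0,\ldots,m\}$. Put
\begin{equation}
Z:=\{z\subseteq[m]\mid |z|=w\text{ and }|z\cap F_i|\in S_i\text{ for all }i\}.
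\end{equation}
A \emph{solution} is a set of $K$ elements of $Z$, no two of which have their distance in $L$. We call the instance \emph{normal} if $(F_t,S_t)=(\{t\},\{0,1\})$ for $t\in[m]$, and $(\emptyset,\{0\})$ and $([m],\{w\})$ are among the constraints. Adding these constraints does not change $Z$.

\begin{proposition}\label{constrained}
The constrained code problem is NEXP-hard, also when $K$ is required to exceed a given constant.
\end{proposition}
\begin{proof}
We encode a conflict graph as in \cite{FGLSS}. Take an instance of Theorem \ref{succinct}. Call $(u,\alpha,v,\beta)$ \emph{valid} if $u,v\in\{0,1\}^k$ and $\alpha,\beta$ are colours that are equal if $u=v$ and different if $u,v$ are adjacent. Two valid tuples \emph{conflict} if they agree in $u$ but not in $\alpha$, or in $v$ but not in $\beta$. A conflict-free set has at most one tuple for every pair $(u,v)$. If it has $K:=4^k$ tuples, then $\alpha$ is a function of $u$ and $\beta$ is the same function of $v$. So such a set exists if and only if the graph is $3$-colourable. Instances with bounded $k$ can be decided directly, so we may assume that $K$ is large.

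Build a circuit of NAND gates that tests validity, and let $B$ be more than twice its number of nodes. Give each node $g$ two blocks $X_g^0,X_g^1$ of $b_g$ positions. Here $b_g:=2$ for a gate, and $b_g:=B^l$ for an input bit of the $l$-th entry of the tuple. An assignment $\xi$ of bits to the nodes is encoded by $z=\bigcup_g X_g^{\xi(g)}$. These sets have the same size $w$, and they are described by the constraints $|z\cap X_g^1|\in\{0,b_g\}$ and $|z\cap(X_g^0\cup X_g^1)|=b_g$.

A gate $g$ with inputs $g',g''$ is evaluated correctly if and only if $\xi(g')+\xi(g'')+2\xi(g)\in\{2,3\}$, which is a constraint on four positions. One more constraint fixes the output. Now $Z$ is in bijection with the valid tuples. For $z,z'\in Z$ and $l\in[4]$, the coefficient of $B^l$ in the base $B$ expansion of $d(z,z')/2$ is the distance between the $l$-th entries of the tuples. Hence conflicts are described by a set $L$ of distances.
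\end{proof}

\subsection{Stable sets}
Each set $F_i$ will be represented by a family of words that is too large for an optimal code to omit.

\begin{theorem}\label{stable}
It is NEXP-complete to decide, given a graph with adjacency matrix in $\Sym{\C^{2\times 2}}$ and an integer $K'$, whether the graph has a stable set of size $K'$.
\end{theorem}
\begin{proof}
Membership in NEXP is clear. Given a normal instance of the constrained code problem, define
\begin{equation}
r_i:=2m+i,\quad r:=r_s,\quad \ell:=32r(m+1)^3,\quad n:=(\ell m+1)(r+1).
\end{equation}
A subset of $[n]$ has \emph{class} $i\in[s]$ if its size is $\ell|F_i|+r_i$, and class $0$ if its size is $\ell w$. These sizes are distinct modulo $\ell$. Two distinct words $a,b$ are nonadjacent precisely in the following cases:
\begin{itemize}
\item they have classes $i,j\geq1$ and $|a\cap b|\in \ell|F_i\cap F_j|+[0,2r]$;
\item they have classes $0$ and $i\geq 1$ and $|a\cap b|\in \ell S_i+[0,2r]$;
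\item both have class $0$ and $d(a,b)\in\ell\,([m]\setminus L)$.
\end{itemize}
The adjacency matrix lies in the Terwilliger algebra. Put $\kappa_i:=\binom{n-\ell|F_i|}{r_i}$ and $K':=K+\sum_{i\geq1}\kappa_i$.

Suppose that the instance has a solution. Replace each $t\in[m]$ by a block of $\ell$ positions in $[n]$. Take the images of the words in the solution and, for each $i\geq 1$, the $\kappa_i$ words of class $i$ that contain the image of $F_i$. This is a stable set of size $K'$.

Conversely, consider a stable set of size $K'$. All its words have a class. By Theorem \ref{sets}, it has at most $\kappa_i$ words of class $i\geq1$ and at most $n^m$ words of class $0$. Since $n\geq 2\ell m$ and $n\geq 4r^2$,
\begin{equation}
\kappa_i\geq (n/2r)^{r_i}\geq n^{r_i/2}>n^m.
\end{equation}
So it contains a word $a_i$ of each class $i\geq 1$, and at least $K$ words of class $0$.

Let $x(a)$ be the incidence vector of $a$ divided by $\sqrt\ell$. Put $x_i:=x(a_i)$ and $\varepsilon:=2r/\ell=(m+1)^{-3}/16$. Then $\inner{x_i}{x_j}$ is within $\varepsilon$ of $|F_i\cap F_j|$ for all $i,j$, including $i=j$. For a word $a$ of class $0$ in the stable set, define
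\[
z(a):=\{t\in[m]\mid\inner{x(a)}{x_t}\geq1\}.
\]
Say that a vector $x$ \emph{represents} $F\subseteq[m]$ if $\|x\|^2$ is within $\varepsilon$ of $|F|$ and $\inner{x}{x_t}$ is within $\varepsilon$ of $1$ for all $t\in F$. Expanding the square then gives $\|x-\sum_{t\in F}x_t\|^2\leq(m+1)^2\varepsilon$. As $\|x(a)\|^2=w\leq m$, it follows that
\begin{equation}\label{rounding}
\bigl|\inner{x(a)}{x}-|z(a)\cap F|\bigr|\leq m\varepsilon+(m+1)\sqrt{m\varepsilon}<\tfrac12.
\end{equation}

The vector $x_i$ represents $F_i$, and $\inner{x(a)}{x_i}\in S_i+[0,\varepsilon]$. So (\ref{rounding}) gives $|z(a)\cap F_i|\in S_i$. In particular $|z(a)|=w$, hence $z(a)\in Z$ and $x(a)$ represents $z(a)$. For two words $a,b$ of class $0$, (\ref{rounding}) now shows that the integers $d(a,b)/\ell$ and $d(z(a),z(b))$ differ by less than $1$. They are therefore equal, and the sets $z(a)$ contain a solution.
\end{proof}

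\section{The general case}\label{sec:general}
If $\B\subseteq\C^{q\times q}$ contains $I$ and $J$, then $\Sym{\B}$ contains the Bose--Mesner algebra. So for copositivity it suffices to treat that algebra, in which words can no longer be labelled by their weights.

We will construct a constant number of words that can be told apart by their mutual distances alone. To make use of them, we first reduce to a constant number of constraints and then restate the problem as the minimization of an energy.

\subsection{Eight constraints}
The next reduction replaces each vertex of a graph by a path, in the spirit of the subdivision argument of Poljak \cite{Poljak}.

\begin{proposition}\label{eight}
Proposition \ref{constrained} remains true for instances with eight constraints.
\end{proposition}
\begin{proof}
Take a normal instance. For $i=0,\ldots,s$, put
\[
\phi_i:=(m+1)\bigl((2s+1)((s+1)^2+i^2)+i\bigr),\quad R:=10\phi_s,\quad \kappa_i:=\tbinom{R}{\phi_i}^2.
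\]
Then $\phi_s<2\phi_0$, and $\kappa_i>4^m\kappa_0$ for $i\geq1$. Moreover, for $0\leq x\leq 2m$ the number $x-2\phi_i-2\phi_j$ determines $x$, $i+j$ and $i^2+j^2$, and hence $\{i,j\}$.

Let $\Gamma$ be the graph on the pairs $(a,i)$, where $a$ is an $m$-subset of $[2m]$ and $0\leq i\leq s$, in which distinct vertices $(a,i),(b,j)$ are adjacent if $d(a,b)\notin\Delta_{ij}$. Here, for $i,j\geq 1$,
\[
\Delta_{ij}:=\{2d(F_i,F_j)\},\quad \Delta_{0i}=\Delta_{i0}:=2(w+|F_i|-2S_i),\quad \Delta_{00}:=\NN\setminus 2L.
\]
Give $(a,i)$ weight $\kappa_i$. We claim that $\Gamma$ has a stable set of weight at least $K\kappa_0+\sum_{i\geq1}\kappa_i$ if and only if the instance has a solution.

For $F\subseteq[m]$, let $\tilde F:=F\cup\{m+t\mid t\in[m]\setminus F\}$. A solution gives the stable set consisting of the $(\tilde z,0)$ and the $(\tilde F_i,i)$. Conversely, a stable set has at most one vertex $(a_i,i)$ for each $i\geq1$, and the stated weight forces it to have all of them. Let $F_o=\emptyset$. The sets $a_t\triangle a_o$, $t\in[m]$, are disjoint pairs with one element in $a_o$. After permuting $[2m]$ we therefore have $a_o=\tilde F_o$ and $a_t=\tilde F_t$. For any $a$, the difference $d(a,a_t)-d(a,a_o)$ is $-2$ if $a\cap\{t,m+t\}=\{t\}$, it is $2$ if this intersection is $\{m+t\}$, and it is $0$ otherwise. Hence $a_i=\tilde F_i$ for all $i$, and each vertex $(a,0)$ of the stable set has $a=\tilde z$ with $z\in Z$. The claim follows.

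The new instance has the positions $[2m]$ together with six blocks $P_\tau,P'_\tau$ ($\tau=1,2,3$) of size $R$, and its words $y$ have size $m+3R$. Write $\Phi:=\{\phi_0,\ldots,\phi_s\}$ and $t_\tau:=|y\cap P_\tau|$. The constraints are
\begin{gather*}
|y\cap[2m]|=m,\qquad |y\cap(P_\tau\cup P'_\tau)|=R\quad(\tau=1,2,3),\\
t_1,t_2\in\{0\}\cup(R-\Phi),\qquad t_3\in\{0\}\cup\Phi,\qquad t_1+t_2+t_3\in\Phi\cup(R-\Phi).
\end{gather*}
Exactly one $t_\tau$ is nonzero, since two nonzero terms add up to more than $R-\phi_0$. If this term equals $\phi_i$ or $R-\phi_i$, we call $y$ a \emph{$\tau$-copy} of the vertex $(y\cap[2m],i)$. This vertex has $\kappa_i$ copies for each $\tau$.

The distance between a $\tau$-copy of $(a,i)$ and a $\tau'$-copy of $(b,j)$ is less than $R$ if $\tau=\tau'$. Otherwise it is
\begin{align*}
2R-2\phi_i+2\phi_j+d(a,b)&\in(R,3R)&&\text{if }\tau\in\{1,2\},\ \tau'=3,\\
4R-2\phi_i-2\phi_j+d(a,b)&>3R&&\text{if }\tau=1,\ \tau'=2.
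\end{align*}
Forbid the distance $2R$ and the distances $4R-2\phi_i-2\phi_j+x$ with $x\in\{0,\ldots,2m\}\setminus\Delta_{ij}$. Then a $3$-copy conflicts precisely with the $1$- and $2$-copies of the same vertex, and a $1$-copy conflicts with a $2$-copy precisely if their vertices are adjacent.

In a conflict-free set, the vertices having both a $1$-copy and a $2$-copy are stable in $\Gamma$. Each contributes at most twice its weight, and every other vertex at most its weight. Conversely, we may take all $1$- and $2$-copies of the vertices in a stable set and all $3$-copies of the others. So the largest conflict-free set has size $\binom{2m}{m}\sum_{i}\kappa_i$ plus the maximum weight of a stable set in $\Gamma$. With the claim, this gives the new value of $K$, which exceeds the old one.
\end{proof}

\subsection{An energy with unknown anchors}
Let $f,f_1,\ldots,f_h:\{-N,\ldots,N\}\to\Q\cup\{\infty\}$. For a probability distribution $\nu$ on $\{\pm1\}^N$ and a tuple $c$ of \emph{anchors} $c_1,\ldots,c_h\in\{0,\pm1\}^N$, define
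\begin{equation}
E(\nu,c):=\sum_{y,y'}\nu(y)\nu(y')f(\inner{y}{y'})+\sum_{j=1}^h\sum_y\nu(y)f_j(\inner{c_j}{y}).
\end{equation}
In part (ii) below it is essential that nothing is assumed about the anchors.

\begin{proposition}\label{energy}
There is a constant $h$ such that, from an instance with eight constraints and sufficiently large $K$, we can compute in polynomial time $N$, functions $f,f_1,\ldots,f_h$ with $f(N)$ finite, and anchors $c_1,\ldots,c_h\in\{\pm1\}^N$, with the following properties.
\begin{itemize}
\item[(i)] If there is a solution, then $E(\nu,c)\leq-1$ for some $\nu$ with $\nu(y)=\nu(-y)$ for all $y$.
\item[(ii)] If there is none, then $E(\nu,c')\geq1$ for all $\nu$ and all anchors $c'$.
\end{itemize}
\end{proposition}
\begin{proof}
Add positions, and two constraints that fix their values, so that $w$ and $m$ are odd and $m>3w$. We may assume that $L$ consists of even numbers at most $2w$. Adding vacuous constraints, we arrange that the atoms of the partition of $[m]$ generated by the $F_j$ occur among the $F_j$, and that the constraints are numbered $3,\ldots,h$ for an absolute constant $h$.

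Let $N:=2^{h+3}m$, and choose disjoint sets $Q_j\subseteq[N]\setminus[m]$ of size $2^jm$ for $j\geq 3$. Define
\begin{align*}
c_1&:=\emptyset,& U_1&:=\{w\},\\
c_2&:=[m],& U_2&:=\{m-w\},\\
c_j&:=F_j\cup Q_j,& U_j&:=(|c_j|+w-2S_j)\cap(|Q_j|+[0,m]),
\end{align*}
and $W_j:=U_j\cup\{d(c_i,c_j)\mid i\in[h]\}$ for $j\in[h]$. A set $y\subseteq[N]$ lies in $Z$ if and only if $d(c_j,y)\in U_j$ for all $j$. The $U_j$ are disjoint and do not contain $0$, and
\begin{equation}\label{Wij}
W_i\cap W_j=\{0,d(c_i,c_j)\}\quad\text{for }i\neq j.
\end{equation}
Indeed, the intervals $[0,m]$, $|Q_j|+[0,m]$ and $|Q_i|+|Q_j|+[0,m]$ ($3\leq i<j$) are pairwise disjoint, and for $\{i,j\}=\{1,2\}$ we use that $m$ is odd.

Identify a set with the sign vector that is $-1$ on it, and put $\delta(x,y):=(N-|\inner{x}{y}|)/2$. For sets of size less than $N/4$, such as the $c_j$, this is the Hamming distance. Let $H:=3h^2$ and $\theta:=h^{-1}(hH+1)^{-2}$, and assume that $K\geq\theta^{-2}$. Let $\omega_j$ be $H$ at $0$, zero on $U_j$, $-1$ on the rest of $W_j$, and $-\infty$ elsewhere. As functions of $\delta$, let $f_j:=-2\theta\omega_j$, and let $f$ be $1$ at $0$, $\infty$ on $L$, and zero elsewhere.

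We may now identify $y$ with $-y$. For anchors $c'$, put $\omega(y):=\sum_j\omega_j(\delta(c'_j,y))$. Whenever the energy is finite,
\begin{equation}\label{Esum}
E(\nu,c')=\sum_y\bigl(\nu(y)^2-2\theta\omega(y)\nu(y)\bigr),
\end{equation}
where $y$ runs over the support of $\nu$. Let $\omega_j^*:=\sum_i\omega_i(d(c_i,c_j))\in[H-h,H]$, and define
\[
\rho:=1-\theta\sum_j\omega_j^*\in(0,1),\qquad \beta(x):=\frac{\rho^2}{x+h}-\theta^2\sum_j(\omega_j^*)^2.
\]
It suffices to prove (i) with $\beta(K)$ in place of $-1$ and (ii) with $\beta(K-1)$ in place of $1$. We can then add a constant to $f$ and scale all functions.

For (i), give mass $\rho/(K+h)$ to each word of the solution and mass $\rho/(K+h)+\theta\omega_j^*$ to $c_j$. A nonzero distance involving an anchor equals $w$ or exceeds $2w$, so it is not in $L$. By (\ref{Esum}), the energy is $\beta(K)$.

For (ii), assume that $E:=E(\nu,c')$ is finite. Call $y$ in the support \emph{regular} if $\delta(c'_j,y)\in U_j$ for all $j$, and \emph{bad} if it is neither regular nor an anchor. Then $\omega=0$ on regular words and $\omega\leq-1$ on bad words. If no word is regular, then
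\[
E=2\theta+\sum_y\bigl(\nu(y)^2-2\theta(\omega(y)+1)\nu(y)\bigr)\geq2\theta-h\theta^2(hH+1)^2=\theta\geq\beta(K-1).
\]
So assume that some word is regular. Since the $U_j$ are disjoint, the anchors are distinct, and hence $\omega\leq H$. If some anchor is not in the support, then $h(H-h)^2\geq(h-1)H^2+1$ gives
\[
E\geq-\theta^2(h-1)H^2\geq\theta^2-\theta^2\sum_j(\omega_j^*)^2\geq\beta(K-1).
\]

In the remaining case all anchors are in the support, and (\ref{Wij}) gives $\delta(c'_i,c'_j)=d(c_i,c_j)$. Change the signs of coordinates so that $c_1'=\emptyset$. As $\max W_1<N/4$, each word in the support is represented by a set of size less than $N/4$. So the sets $c'_j$ have the same sizes, and the same sizes of pairwise intersections, as the $c_j$.

Choose one index $i$ for each atom $F_i$. The corresponding sets $c'_i\cap c'_2$ partition $c'_2$, so after a permutation we have $c_2'=[m]$ and $c_i'\cap[m]=F_i$ for these $i$. For any $j\geq3$, the set $c'_j\cap[m]$ has size $|F_j|$ and avoids the atoms outside $F_j$. It therefore equals $F_j$. Thus the regular words lie in $Z$, and there are at most $K-1$ of them. If the bad words have total mass $\sigma$, then (\ref{Esum}) and the Cauchy--Schwarz inequality give
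\[
E+\theta^2\sum_j(\omega_j^*)^2\geq\frac{(\rho-\sigma)^2}{K+h-1}+2\theta\sigma\geq\frac{\rho^2}{K+h-1},
\]
as required.
\end{proof}

\subsection{A configuration determined by its set of distances}
Fix $q\geq 2$, and let $u_1,\ldots,u_q\in\mathbb R^{q-1}$ be unit vectors with pairwise inner products $-1/(q-1)$. As in the usual proof of the Plotkin bound, we associate with $a\in[q]^n$ the unit vector $v(a):=n^{-1/2}(u_{a_1},\ldots,u_{a_n})$, so that
\begin{equation}\label{plotkin}
\inner{v(a)}{v(b)}=1-\frac{q\,d(a,b)}{(q-1)n}.
\end{equation}

Let $k:=\max\{24,6q,h+2\}$, $r:=(k+4)q$ and $V:=\{0,\ldots,r-1\}$. From now on $w$ denotes the weight vector with $w_i:=2$ for $i<kq$ and $w_i:=3$ for the other $4q$ elements of $V$. A colouring $\sigma:V\to[q]$ is \emph{balanced} if every colour has weight $2k+12$, that is, if $\sum_iw_iu_{\sigma(i)}=0$. It is \emph{even} if every colour has $k$ elements of weight $2$ and four of weight $3$. Let $\mathcal P$ be the convex hull of the matrices $(\inner{u_{\sigma(i)}}{u_{\sigma(j)}})_{i,j}$ with $\sigma$ balanced. Every $G\in\mathcal P$ has unit diagonal and satisfies $Gw=0$.

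\begin{lemma}\label{relations}
If $\sum_{i<j}g_{ij}G_{ij}$ is constant for $G\in\mathcal P$, then $g_{ij}=w_iw_j(\lambda_i+\lambda_j)$ for some $\lambda\in\mathbb R^V$.
\end{lemma}
\begin{proof}
Regard $g$ as a symmetric matrix with zero diagonal. A \emph{swap} is a pair $(X,X')$ of disjoint sets which are either singletons of the same weight, or three elements of weight $2$ and two elements of weight $3$. Its vector is the difference of the incidence vectors of $X$ and $X'$.

Given swaps $(X,X')$ and $(Y,Y')$ on disjoint sets, with vectors $x$ and $y$, choose an even colouring that is $1$ on $X\cup Y$ and $2$ on $X'\cup Y'$. Exchanging the two colours on either swap, or on both, gives three more balanced colourings. The alternating sum of the four values of our linear form is a nonzero multiple of $x^\transp gy$. Hence $x^\transp gy=0$.

On a set with three elements of weight $2$ and two of weight $3$, the swap vectors span all vectors orthogonal to $w$. Any disjoint pairs $\{i,i'\}$ and $\{j,j'\}$ lie in disjoint sets of this kind. So $\hat g_{ij}:=g_{ij}/(w_iw_j)$ satisfies
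\begin{equation}\label{fourpoint}
\hat g_{ij}+\hat g_{i'j'}=\hat g_{ij'}+\hat g_{i'j}.
\end{equation}
It follows that $\lambda_i:=(\hat g_{ij}+\hat g_{il}-\hat g_{jl})/2$ does not depend on the distinct elements $j,l\neq i$, and $\hat g_{ij}=\lambda_i+\lambda_j$.
\end{proof}

\begin{proposition}\label{rigid}
There is a rational $G\in\mathcal P$ whose entries $G_{ij}$ ($i<j$) are distinct and less than $-3/(4r)$, and which has the following property. Every singular positive semidefinite matrix with unit diagonal, and with all other entries among these $G_{ij}$, equals $G$ up to a simultaneous permutation of rows and columns.
\end{proposition}
\begin{proof}
With probability $1-1/(6q)$ choose a uniformly random even colouring. Otherwise choose a uniformly random balanced colouring in which all elements of weight $3$ have colour $1$; these exist as $k\geq6q$. The expected matrix has off-diagonal entries
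\[
-\frac1{3(4q-1)},\qquad-\frac1{kq},\qquad-\frac{1-6/k}{kq-1}
\]
for the weights $(3,3)$, $(2,3)$ and $(2,2)$, respectively. They are less than $-3/(4r)$. So this bound holds on a nonempty subset of $\mathcal P$ that is open in the affine hull $\mathcal H$ of $\mathcal P$.

A \emph{pattern} of order $r'$ is a map $\pi$ from the pairs in $[r']$ to the pairs in $V$. For $X\in\mathcal H$, let $X^\pi$ be the matrix with unit diagonal and entries $X_{\pi(\alpha\beta)}$. Consider the finitely many polynomials $\det X^\pi$ with $r'\leq2r$, and the differences of two entries $X_{ij}$ with $i<j$. Choose a rational $G$ in our open set at which such a polynomial vanishes only if it vanishes on all of $\mathcal H$. By (\ref{fourpoint}), no difference of two entries does so. Hence the $G_{ij}$ are distinct.

Let $G^\pi$ be singular and positive semidefinite. Summing its entries gives $r'-1<4r/3$, so $\det X^\pi=0$ on $\mathcal H$. By the Perron--Frobenius theorem for $I-G^\pi$, the kernel of $G^\pi$ is spanned by a positive vector $x$. For $X\in\mathcal H$ near $G$, the other eigenvalues remain positive, so $X^\pi$ is positive semidefinite. The affine function $x^\transp X^\pi x$ thus has a local minimum $0$ at $G$ and vanishes identically. This gives $X^\pi x=0$ near $G$, and hence on all of $\mathcal H$.

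Row $\alpha$ of this equation reads
\begin{equation}\label{row}
x_\alpha+\sum_{i<j}g^\alpha_{ij}X_{ij}=0,\qquad\text{where } g^\alpha_{ij}:=\sum_{\beta\mid\pi(\alpha\beta)=ij}x_\beta\geq 0.
\end{equation}
Write $g^\alpha$ as in Lemma \ref{relations}. If some $\lambda_i$ is negative, then all others are positive and $g^\alpha$ is nonzero on at least $\binom{r-1}{2}$ pairs. If none is negative and two are positive, it is nonzero on at least $2r-3$ pairs. But it is nonzero on at most $r'-1<4r/3$ pairs. So exactly one $\lambda_i$ is nonzero, and we call this $i$ the \emph{label} of $\alpha$. Then $g^\alpha$ is supported on the pairs containing $i$, and (\ref{row}) together with $Xw=0$ gives
\begin{equation}\label{star}
g^\alpha_{ij}=x_\alpha w_j/w_i\quad\text{for all }j\neq i.
\end{equation}
In particular, $\pi(\alpha\beta)$ contains the labels of both $\alpha$ and $\beta$.

Let $V_i$ be the set of indices with label $i$. Suppose that $V_i\neq\emptyset$ and $V_j=\emptyset$. By (\ref{star}), $w_j/w_i$ is an eigenvalue of the graph on $V_i$ formed by the pairs that $\pi$ maps to $ij$. Neither $2/3$ nor $3/2$ is an algebraic integer, so $w_j=w_i$. Thus if one label occurs, then all labels of the other weight occur. Applying this twice shows that all labels occur.

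Finally, let $\alpha\in V_i$ and $\beta\in V_j$ with $i\neq j$. By (\ref{star}),
\[
x_\alpha\geq\frac{w_i}{w_j}x_\beta\geq\sum_{\alpha'\in V_i}x_{\alpha'}.
\]
So $V_i=\{\alpha\}$, and the labelling is the required permutation.
\end{proof}

\subsection{Copositivity}
We replace the point $0$ of this configuration by a distribution $\nu$. Because that point has weight $2$, a balanced configuration can only use symbol frequencies $0$, $\frac12$ and $1$ there. This will confine $\nu$ to a binary cube.

\begin{theorem}\label{copositive}
For every fixed $q\geq2$, it is coNEXP-complete to decide, given $y_0,\ldots,y_n\in\Q$, whether the matrix $\sum_iy_iA_i$ in the Bose--Mesner algebra of the $q$-ary Hamming scheme is copositive.
\end{theorem}
\begin{proof}
Membership follows by writing out the matrix, since copositivity is in coNP \cite{MK}. For hardness, take the data of Proposition \ref{energy}. By Proposition \ref{eight} and Lemma \ref{infinite}, it suffices to construct $T$, with $T(0)$ finite, such that $T[\mu]<0$ for some $\mu$ if and only if the instance has a solution. All constants below, including those in $O(\cdot)$, depend only on $q$.

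\emph{The intended configuration.} The rational matrix $G$ of Proposition \ref{rigid} is the Gram matrix of vectors $v(z_i)$, $i\in V$, for fixed words $z_i\in[q]^{n_0}$ whose positions are balanced colourings. Let $\gamma>0$ be a lower bound on the absolute values of the nonzero eigenvalues of all $G^\pi$ of order at most $2r$. Let $M:=CN$ for a large integer constant $C$, and let $n:=Mn_0+N$.

In the last $N$ positions we read the symbols $1,2$ as $+1,-1$ and all other symbols as $0$. For $y\in\{\pm1\}^N$, let $a(y)$ consist of $M$ copies of $z_0$ followed by $y$. For $j\geq1$, let $a^j$ consist of $M$ copies of $z_j$ followed by a tail of length $N$, which is $c_j$ for $j\leq h$. Choose the other tails so that, in each position, the numbers of indices $j\geq1$ of weight $2$ and $3$ are $(k+1,3)$ for the symbol $1$, $(k-2,5)$ for the symbol $2$, and $(k,4)$ for every other symbol. This is possible because $h\leq k-2$.

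Put $\bar w:=w/\sum_iw_i$. For $\nu$ with $\nu(y)=\nu(-y)$, let $\mu_\nu$ give mass $\bar w_0\nu(y)$ to $a(y)$ and mass $\bar w_j$ to $a^j$. Under $\mu_\nu$ every position is uniformly distributed on $[q]$. Let $d_{ij}$ be the mean distance between the parts $i$ and $j$ of $\mu_\nu$. It lies in $\frac12\mathbb Z$ and does not depend on $\nu$. We have $d_{00}=N/2$, $d_{jj}=0$ for $j\geq1$, and
\begin{equation}\label{intended}
\sum_i\bar w_id_{ij}=(q-1)n/q\quad\text{for all }j.
\end{equation}

\emph{The function $T$.} Define the \emph{windows}
\[
I_\ast:=[0,N],\qquad I_{0j}:=d_{0j}+[-N/2,N/2],\qquad I_{ij}:=\{d_{ij}\},
\]
where $j\geq 1$ and $1\leq i<j$. For all $i<j$ the window $I_{ij}$ lies within $2N$ of $Md(z_i,z_j)$. So for large $C$, different windows are more than $2N$ apart. Put $f_j:=0$ for $j>h$ and $\zeta:=f(N)\sum_{j\geq1}\bar w_j^2/\bar w_0^2$. On the windows, define $T_2(x):=1-qx/((q-1)n)$ and
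\[
\begin{array}{c|ccc}
 & T_1(x)&T_3(x)&T_4(x)+\zeta\\ \hline
x\in I_\ast&1&0&f(N-2x)/\bar w_0^2\\
x\in I_{0j}&G_{0j}&d_{0j}-x&f_j(2d_{0j}-2x)/(2\bar w_0\bar w_j)\\
x\in I_{ij},\ i\geq1&G_{ij}&0&0
\end{array}
\]
Let $\Lambda\geq1$ bound the finite values of $|T_4|$, and let $B:=C'\Lambda^2n^3$ for a large constant $C'$. Set
\begin{equation}
T:=B^4(T_1+T_2)+BT_3+T_4
\end{equation}
on the windows, and $T:=\infty$ elsewhere. This takes polynomial time.

The forms $T_1,T_2,T_3$ vanish at $\mu_\nu$, and $T_4[\mu_\nu]=E(\nu,c)$. So if the instance has a solution, then $T[\mu_\nu]\leq-1$ for some $\nu$. Now suppose that it has none, and that $T[\mu]<0$ for some $\mu$. We derive a contradiction in three steps.

\emph{Step 1: the clusters can be labelled.} All distances in the support of $\mu$ lie in windows. So being at distance at most $N$ is an equivalence relation on the support, and we call its classes \emph{clusters}. All distances between two given clusters lie in one window. This defines a pattern $\pi$.

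On the windows we have $|T_1-T_2|\leq6/C$. By (\ref{plotkin}), $G^\pi$ is therefore entrywise within $6/C$ of the Gram matrix of representatives of the clusters. For large $C$ this Gram matrix has off-diagonal entries below $-1/(2r)$, so there are at most $2r$ clusters. The eigenvalues of $G^\pi$ are then at least $-12r/C>-\gamma$, so $G^\pi$ is positive semidefinite.

Let $m$ be the vector of masses of the clusters. Then $T_1[\mu]=m^\transp G^\pi m\geq0$ and $T_2[\mu]=\|\sum_a\mu(a)v(a)\|^2\geq 0$. Write $\varepsilon^2:=T_1[\mu]+T_2[\mu]$ and $\eta:=\Lambda/B$. From $B^4\varepsilon^2<Bn+\Lambda$ we get
\begin{equation}\label{eps}
Bn\varepsilon=O(C'^{-1/2}),\quad\text{and in particular}\quad n\varepsilon=O(\eta).
\end{equation}
A nonsingular $G^\pi$ would give $\varepsilon^2\geq\gamma/(2r)$, which is impossible for large $C'$. By Proposition \ref{rigid}, we can number the clusters by $V$ so that $G^\pi=G$. The kernel of $G$ is spanned by $w$, and hence $m=\bar w+O(\varepsilon)$.

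\emph{Step 2: all clusters but one are almost points.} Let $\mu_i$ be $\mu$ conditioned on cluster $i$, let $p_i:=\sum_a\mu_i(a)v(a)$, and let $e_{ij}$ be the mean distance between independent samples from $\mu_i$ and $\mu_j$. Then
\begin{equation}\label{balance}
\Bigl\|\sum_i\bar w_ip_i\Bigr\|=O(\varepsilon).
\end{equation}
Take the inner product with $p_j$ and compare with (\ref{intended}). As $e_{ij}=d_{ij}$ for distinct $i,j\geq1$, we obtain
\begin{align}
\bar w_je_{jj}+\bar w_0(e_{0j}-d_{0j})&=O(n\varepsilon)\qquad(j\geq1),\label{rowj}\\
\bar w_0(e_{00}-N/2)+\sum_{j\geq1}\bar w_j(e_{0j}-d_{0j})&=O(n\varepsilon).\label{rowzero}
\end{align}
By (\ref{rowj}),
\begin{equation}\label{Tthree}
T_3[\mu]=2\sum_{j\geq1}m_0m_j(d_{0j}-e_{0j})=2\sum_{j\geq1}\bar w_j^2e_{jj}+O(n\varepsilon).
\end{equation}
On the other hand, $T[\mu]<0$ implies $T_3[\mu]<\eta$. So $e_{jj}=O(\eta)$ for $j\geq1$, and (\ref{rowj}) and (\ref{rowzero}) give
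\begin{equation}\label{means}
e_{0j}=d_{0j}+O(\eta),\qquad e_{00}=N/2+O(\eta).
\end{equation}
Since $e_{jj}\geq1-\max_a\mu_j(a)$, cluster $j\geq1$ contains a word $b^j$ with $\mu_j(b^j)=1-O(\eta)$.

\emph{Step 3: cluster $0$ is almost contained in an $N$-cube.} For a probability vector $\xi$ on $[q]$ we have $\|\sum_\sigma\xi_\sigma u_\sigma\|^2=\frac q{q-1}\sum_\sigma(\xi_\sigma-\frac1q)^2$. So (\ref{balance}) gives, for each position $t$ and symbol $\sigma$,
\[
2\Pr_{a\sim\mu_0}[a_t=\sigma]+\sum_{j\geq1\,\mid\, b^j_t=\sigma}w_j=2k+12+O(\eta).
\]
Each of these probabilities is therefore within $O(\eta)$ of $0$, $\frac12$ or $1$. Up to this error, every position is either constant or uniform on two symbols. Let $S$ be the set of positions of the second kind. Then $e_{00}=|S|/2+O(n\eta)$, so $|S|=N$ by (\ref{means}). Thus $\mu_0$ has mass $1-O(n\eta)$ on a subcube, which we identify with $\{\pm1\}^N$. Let $\nu$ be $\mu_0$ conditioned on it.

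Let $c'_j\in\{0,\pm1\}^N$ be the restriction of $b^j$ to $S$, where a symbol not used by the subcube is read as $0$. On the subcube, $d(b^j,y)=d'_j-\frac12\inner{c'_j}{y}$ for some $d'_j\in\frac12\mathbb Z$. Comparing symbol frequencies gives $e_{0j}=d'_j+O(n\eta)$, so $d'_j=d_{0j}$ by (\ref{means}).

Let $\mu^*$ consist of $\bar w_0\nu$ and the masses $\bar w_j$ at the $b^j$. Then $T_4[\mu^*]=E(\nu,c')\geq1$ by Proposition \ref{energy}(ii). The support of $\mu^*$ is contained in that of $\mu$, and $\|\mu-\mu^*\|_1=O(n\eta)$. Hence $T_4[\mu]\geq1-O(\Lambda n\eta)$. Together with (\ref{eps}) and (\ref{Tthree}), this yields
\[
T[\mu]\geq1-O(\Lambda n\eta)-O(Bn\varepsilon)\geq1-O(C'^{-1/2})>0
\]
for large $C'$, a contradiction.
\end{proof}

\section{Examples from coding theory}\label{sec:examples}

\subsection*{Inequalities for distance distributions}
Let a code be a multiset of words in $[q]^n$, and let $N_i$ be its number of ordered pairs at distance $i$. The inequality $\sum_iy_iN_i\geq0$ holds for all codes if and only if $\sum_iy_iA_i$ is copositive. Delsarte's inequalities are those for which this matrix is positive semidefinite. Theorem \ref{copositive} shows that they cannot be completed to any system with short derivations.

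By a \emph{proof system} we mean a sound method of certification in which proofs can be checked in polynomial time. Rational dual solutions of block diagonalized semidefinite programs are an example.

\begin{corollary*}
For every $q\geq2$ there is a $c>0$ such that, in any proof system, infinitely many valid inequalities $\sum_{i=0}^ny_iN_i\geq0$ have no proof shorter than $2^{n^c}$. The same holds for valid upper bounds on the stability numbers of graphs in $\Sym{\C^{2\times2}}$. In particular, neither problem can be solved in polynomial time.
\end{corollary*}
\begin{proof}
We use the standard diagonal argument. Let $D$ be the set of strings $x$, consisting of the code of a nondeterministic machine and arbitrary padding, such that the machine has no accepting computation of length at most $2^{|x|}$ on $x$. Then $D$ is in coNEXP, and no nondeterministic machine accepts $D$ in time $2^{O(\sqrt{|x|})}$. Theorems \ref{stable} and \ref{copositive} reduce $D$ to the valid statements of either kind, with $n\leq|x|^e$ for some $e$. If almost all of these had proofs shorter than $2^{n^c}$ with $c:=1/(2e)$, then guessing a proof would give such a machine.
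\end{proof}

\subsection*{Nonbinary codes and tuples of words}
Suppose that $\B\subseteq\C^{q\times q}$, $q\geq 2$, has a rational basis and contains $I$ and $J$. Coefficients in $\Sym{\B}$ can be converted between bases of $\B$ in polynomial time \cite{Gijswijt}. So copositivity in $\Sym{\B}$ is coNEXP-complete.

Suppose that $\B$ also contains a diagonal $0$--$1$ matrix $E_1\neq0,I$, and put $E_0:=I-E_1$. The diagonal of $E_1$ defines a surjection $[q]^n\to\{0,1\}^n$. Pulling back along it maps the Terwilliger algebra into $\Sym{\B}$, because $E_iJE_j\in\B$. Given an adjacency matrix $A$, pull back $A+I$ and subtract the identity. This replaces each vertex by a clique and preserves the stability number. Hence the stable set problem in $\Sym{\B}$ is NEXP-complete. This covers $\Sym{\C^{p\times p}}$ for $p\geq2$, the nonbinary Terwilliger algebra of \cite{GST}, and the algebras for $t$-tuples of binary words in \cite{Gijswijt} with $t\geq2$.

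\begin{remark}
The proof of Theorem \ref{copositive} uses negative coefficients and repeated words. It does not settle the complexity of the stable set problem in the Bose--Mesner algebra itself, that is, of finding the size of the largest code with a prescribed set of distances.
\end{remark}

\begin{thebibliography}{99}
\bibitem{CGV} B. Codenotti, I. Gerace and S. Vigna, Hardness results and spectral techniques for combinatorial problems on circulant graphs, \emph{Linear Algebra Appl.} 285 (1998).
\bibitem{Delsarte} P. Delsarte, An algebraic approach to the association schemes of coding theory, \emph{Philips Res. Rep. Suppl.} 10 (1973).
\bibitem{DV} C. Dobre and J. Vera, Exploiting symmetry in copositive programs via semidefinite hierarchies, \emph{Math. Program.} 151 (2015).
\bibitem{FGLSS} U. Feige, S. Goldwasser, L. Lov\'asz, S. Safra and M. Szegedy, Interactive proofs and the hardness of approximating cliques, \emph{J. ACM} 43 (1996).
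\bibitem{Gijswijt} D. Gijswijt, Block diagonalization for algebra's associated with block codes, arXiv:0910.4515.
\bibitem{GMS} D. Gijswijt, H. D. Mittelmann and A. Schrijver, Semidefinite code bounds based on quadruple distances, \emph{IEEE Trans. Inform. Theory} 58 (2012).
\bibitem{GST} D. Gijswijt, A. Schrijver and H. Tanaka, New upper bounds for nonbinary codes based on the Terwilliger algebra and semidefinite programming, \emph{J. Combin. Theory Ser. A} 113 (2006).
\bibitem{GR} C. Godsil and B. Rooney, Hardness of computing clique number and chromatic number for Cayley graphs, \emph{European J. Combin.} 62 (2017).
\bibitem{GI} D. Gottesman and S. Irani, The quantum and classical complexity of translationally invariant tiling and Hamiltonian problems, \emph{Theory Comput.} 9 (2013).
\bibitem{dKP} E. de Klerk and D. V. Pasechnik, Approximation of the stability number of a graph via copositive programming, \emph{SIAM J. Optim.} 12 (2002).
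\bibitem{KKOT} B. Klin, E. Kopczy\'nski, J. Ochremiak and S. Toru\'nczyk, Locally finite constraint satisfaction problems, \emph{Proc. LICS} (2015).
\bibitem{Laurent} M. Laurent, Strengthened semidefinite programming bounds for codes, \emph{Math. Program.} 109 (2007).
\bibitem{MS} T. S. Motzkin and E. G. Straus, Maxima for graphs and a new proof of a theorem of Tur\'an, \emph{Canad. J. Math.} 17 (1965).
\bibitem{MK} K. G. Murty and S. N. Kabadi, Some NP-complete problems in quadratic and nonlinear programming, \emph{Math. Program.} 39 (1987).
\bibitem{PY} C. H. Papadimitriou and M. Yannakakis, A note on succinct representations of graphs, \emph{Inform. and Control} 71 (1986).
\bibitem{Polak} S. Polak, New methods in coding theory: error-correcting codes and the Shannon capacity, arXiv:2005.02945.
\bibitem{Poljak} S. Poljak, A note on stable sets and colorings of graphs, \emph{Comment. Math. Univ. Carolin.} 15 (1974).
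\bibitem{RW} D. K. Ray-Chaudhuri and R. M. Wilson, On $t$-designs, \emph{Osaka J. Math.} 12 (1975).
\bibitem{Schrijver79} A. Schrijver, A comparison of the Delsarte and Lov\'asz bounds, \emph{IEEE Trans. Inform. Theory} 25 (1979).
\bibitem{Schrijver05} A. Schrijver, New code upper bounds from the Terwilliger algebra and semidefinite programming, \emph{IEEE Trans. Inform. Theory} 51 (2005).
\bibitem{Wilson} R. M. Wilson, The exact bound in the Erd\H{o}s--Ko--Rado theorem, \emph{Combinatorica} 4 (1984).
\end{thebibliography}

\end{document}
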